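# Direct Penalty Proofs of the Convex Optimal Value Formula and the Convexified Coderivative Sum Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam, Hoang and Rector derived a range of convex and Clarke calculus rules from two theorems: a formula for subgradients of convex optimal value functions in Asplund spaces, and a sum rule for Clarke coderivatives in reflexive spaces. We give short proofs of both under the original hypotheses. Each proof applies a variational principle to one explicit sequence of penalty functions. We do not use the extremal principle, the calculus of limiting normals, or the representation of the Clarke normal cone by limiting normals.

**Key words.** optimal value function, Clarke coderivative, sequential normal compactness, penalization.

## 1. Introduction

The classical calculus of convex and Clarke subgradients in infinite dimensions requires one of the sets involved to be solid in some sense. In Mordukhovich's theory [13], this requirement is replaced by a qualification condition on normal cones together with sequential normal compactness. Nam, Hoang and Rector [15] brought such hypotheses back to the convex and Clarke settings. Their convex rules follow from a formula for optimal value functions [15, Theorem 3.8], and their Clarke rules follow from a coderivative sum rule [15, Theorem 4.3]. We reprove both of these main theorems.

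In [15], the first theorem is deduced from the nonconvex subdifferential sum rule of [13]. Elementary proofs are known under different assumptions, such as continuity or a core condition [1, 7]. The closest convex treatment of normal compactness is that of Mordukhovich and Nam [14]. To intersect two sets $\Omega,\Theta$ by their method, one obtains $0\in\operatorname{int}(\Omega-\Theta)$ from a convex extremal principle, localizes this condition to a bounded part of $\Theta$, and separates two auxiliary sets. We retain their combination of Ekeland's principle with normal compactness, but apply it to a distance penalty of the kind used in [4, 5]. This produces the required normals at once, and the last two stages disappear.

The proof of the second theorem in [15] imports three ingredients from [13]: part of the proof of the limiting coderivative sum rule, the limiting intersection rule, and the formula $N_C=\operatorname{cl}\operatorname{co}N$ (Theorems 3.10, 3.4 and 3.57 there). The last two require separate and substantial variational arguments. We replace both by the single minimization in Lemma 4.1, which is the main contribution of this note.

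Several surrounding ideas are borrowed. Combining a tangent cone inclusion with the closedness of a sum of normal cones is a classical scheme; see [2] for a recent version and its history, and [11] for related Clarke calculus. The normalization and weak limit arguments in Theorem 4.2 are adapted from [15]. Minimizing near a segment goes back to work of Treiman [16] and Clarke and Ledyaev [6]. Square-root penalties that cannot vanish are familiar in optimal control [12].

Section 2 states the definitions and the standard tools. Section 3 proves the optimal value formula and Section 4 proves the sum rule. These two sections are independent.

## 2. Definitions and preliminaries

All spaces are real Banach spaces, and $\mathbb B$ denotes the closed unit ball. Let $\bar x\in\Omega\subseteq X$.

The *Fréchet normal cone* $\widehat N(\bar x;\Omega)$ consists of those $x^*\in X^*$ with $\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in\Omega$. The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$ in $\Omega$. For convex $\Omega$, both equal
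$$\{x^*\mid \langle x^*,x-\bar x\rangle\le0\text{ for all }x\in\Omega\}.$$

The *Clarke tangent cone* $T(\bar x;\Omega)$ consists of those $v\in X$ for which
$$\operatorname{dist}(x_k+t_kv;\Omega)=o(t_k)\quad\text{whenever }x_k\to\bar x\text{ in }\Omega\text{ and }t_k\to0^+.$$
The *Clarke normal cone* is its polar,
$$N_C(\bar x;\Omega):=\{x^*\mid\langle x^*,v\rangle\le0\text{ for all }v\in T(\bar x;\Omega)\},$$
so it is convex and weak\* closed. This agrees with the definition through the distance function used in [15]; see [5, Proposition 2.4.2 and Theorem 2.4.5].

For $F\colon X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$, put
$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\}.$$
Replacing $N$ by $N_C$ gives the *Clarke coderivative* $D_C^*F$. For a convex function $\varphi$ finite at $\bar x$, the sets $\partial\varphi(\bar x)$ and $\partial^\infty\varphi(\bar x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, is normal to $\operatorname{epi}\varphi$ at $(\bar x,\varphi(\bar x))$.

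We use the following compactness conditions from [15].

- A closed set $\Omega$ is *sequentially normally compact* (SNC) at $\bar x$ if $\|x_k^*\|\to0$ whenever $x_k\to\bar x$ in $\Omega$, $x_k^*\in N(x_k;\Omega)$ and $x_k^*\xrightarrow{w^*}0$. A function is *SNEC* at a point if its epigraph is SNC at the corresponding point.
- A mapping $F$ between reflexive spaces is *PSCNC* (also written PCSNC in [15]) at $(\bar x,\bar y)$ if $\|x_k^*\|\to0$ whenever $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}F$ and
$$(x_k^*,y_k^*)\in\operatorname{co}N((x_k,y_k);\operatorname{gph}F),\qquad x_k^*\xrightarrow{w}0,\qquad\|y_k^*\|\to0.$$

Apart from basic functional analysis, we need four textbook facts.

**(F1)** In the dual of an Asplund space, in particular of a reflexive space, every bounded sequence has a weak\* convergent subsequence [9, Chapter XIII].

**(F2)** (Ekeland [10].) Let $f$ be continuous and bounded below on a closed set $Q$, and let $u\in Q$ and $c>0$. Then some $z\in Q$ satisfies $f(z)+c\|z-u\|\le f(u)$ and minimizes $f+c\|\cdot-z\|$ on $Q$.

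**(F3)** (Moreau–Rockafellar.) If $f_1,\dots,f_m\colon X\to\mathbb R$ are convex and continuous, and $z$ locally minimizes their sum on a convex set $\Omega$, then $0\in\sum_i\partial f_i(z)+N(z;\Omega)$.

**(F4)** (Smooth renorming and the smooth variational principle [8, Chapters I and VII]; see also [3].) A reflexive space has an equivalent norm that is Fréchet differentiable away from $0$. If $f$ is continuous and bounded below on a nonempty closed subset $Q$ of such a space and $\eta>0$, then there is a Fréchet differentiable function $g$ on the whole space, with $|g|\le\eta$ and $\|\nabla g\|\le\eta$, such that $f+g$ attains its minimum on $Q$.

Of the relation between $N$ and $N_C$, we need only the elementary inclusion.

**Proposition 2.1.** *For $\bar x\in\Omega$, one has $N(\bar x;\Omega)\subseteq N_C(\bar x;\Omega)$.*

**Proof.** Let $x_k\to\bar x$ in $\Omega$, let $x_k^*\in\widehat N(x_k;\Omega)$ converge weak\* to $x^*$, and let $v\in T(\bar x;\Omega)$. Choose $t_k\in(0,1/k)$ so small that $\langle x_k^*,x-x_k\rangle\le\|x-x_k\|/k$ for all $x\in\Omega$ with $\|x-x_k\|\le t_k(\|v\|+1)$. There are $v_k\to v$ with $x_k+t_kv_k\in\Omega$. For large $k$ we get $\langle x_k^*,v_k\rangle\le\|v_k\|/k$. Since $\{x_k^*\}$ is bounded, $\langle x^*,v\rangle\le0$. $\square$

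## 3. Subgradients of Convex Optimal Value Functions in Asplund Spaces

The idea is that a distance penalty must eventually be exact. Otherwise its approximate minimizers are infeasible, and they supply unit functionals that violate normal compactness.

**Lemma 3.1.** *Let $\Omega,\Theta$ be closed convex subsets of an Asplund space, and let $\bar z\in\Omega\cap\Theta$. Suppose that one of the sets is SNC at $\bar z$ and that $N(\bar z;\Omega)\cap(-N(\bar z;\Theta))=\{0\}$. Then*
$$N(\bar z;\Omega\cap\Theta)=N(\bar z;\Omega)+N(\bar z;\Theta).$$

**Proof.** The inclusion $\supseteq$ is immediate. We may assume that $\bar z=0$ and that $\Omega$ is the SNC set. Put $d:=\operatorname{dist}(\cdot;\Theta)$. Every $p\in\partial d(z)$ satisfies
$$\|p\|\le1,\qquad\langle p,\theta-z\rangle\le-d(z)\quad\text{for all }\theta\in\Theta.\tag{3.1}$$
Hence $\partial d(0)\subseteq N(0;\Theta)$. Also $d(z)\le\|p\|\,d(z)$, so $\|p\|=1$ when $z\notin\Theta$.

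Take $w\in N(0;\Omega\cap\Theta)$, scaled so that $\|w\|\le1$, and set
$$f_k(z):=k\,d(z)-\langle w,z\rangle.$$
If $f_k\ge0$ on $\Omega$ for some $k$, then $0$ minimizes $f_k$ on $\Omega$. In this case (F3) gives $w\in N(0;\Omega)+k\,\partial d(0)$, and we are done.

Otherwise, for each $k$ there is $u_k\in\Omega$ with $f_k(u_k)<0$. Since $f_k$ is convex and $f_k(0)=0$, we can shrink $u_k$ so that $\|u_k\|\le1/k$. By (F2), there is a point $z_k\in\Omega\cap\mathbb B$ that minimizes $f_k+2\|\cdot-z_k\|$ on this set and satisfies
$$f_k(z_k)+2\|z_k-u_k\|<0.$$
This inequality forces $\langle w,z_k\rangle>0$, so $z_k\notin\Theta$. It also gives $2\|z_k-u_k\|<\|z_k\|$, so $\|z_k\|<2/k$.

For $k\ge2$ the point $z_k$ is therefore interior to $\mathbb B$. By (F3), there are $p_k\in\partial d(z_k)$ and $n_k\in N(z_k;\Omega)$ with
$$\|p_k\|=1,\qquad\|p_k+n_k\|\le3/k.$$
Along a subsequence, $p_k\xrightarrow{w^*}p$ and $n_k\xrightarrow{w^*}-p$. Passing to the limit in (3.1) gives $p\in N(0;\Theta)$. Passing to the limit in $\langle n_k,z-z_k\rangle\le0$ for $z\in\Omega$ gives $-p\in N(0;\Omega)$. Thus $p=0$, and the SNC property yields $\|n_k\|\to0$. This contradicts $\|n_k\|\ge1-3/k$. $\square$

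**Theorem 3.2** ([15, Theorem 3.8]). *Let $X,Y$ be Asplund spaces, let $F\colon X\rightrightarrows Y$ have closed convex graph, and let $\varphi\colon X\times Y\to(-\infty,\infty]$ be convex and lower semicontinuous. Put*
$$\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\},$$
*and let $\bar y\in F(\bar x)$ satisfy $\mu(\bar x)=\varphi(\bar x,\bar y)<\infty$. Suppose that $\varphi$ is SNEC or $\operatorname{gph}F$ is SNC at $(\bar x,\bar y)$, and that*
$$\partial^\infty\varphi(\bar x,\bar y)\cap\big(-N((\bar x,\bar y);\operatorname{gph}F)\big)=\{(0,0)\}.\tag{3.2}$$
*Then*
$$\partial\mu(\bar x)=\bigcup_{(u,v)\in\partial\varphi(\bar x,\bar y)}\big[u+D^*F(\bar x,\bar y)(v)\big].$$

**Proof.** In the Asplund space $X\times Y\times\mathbb R$, take
$$\Omega:=\operatorname{epi}\varphi,\qquad\Theta:=\operatorname{gph}F\times\mathbb R,\qquad\bar z:=(\bar x,\bar y,\mu(\bar x)).$$
At every point, the normals to $\Theta$ are the normals to $\operatorname{gph}F$ with a zero coordinate appended. Hence one of $\Omega,\Theta$ is SNC at $\bar z$, and (3.2) is the qualification condition of Lemma 3.1.

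By the definition of $\mu$, we have $w\in\partial\mu(\bar x)$ if and only if $\langle w,x-\bar x\rangle\le r-\mu(\bar x)$ for all $(x,y,r)\in\Omega\cap\Theta$. This says that $(w,0,-1)\in N(\bar z;\Omega\cap\Theta)$. By Lemma 3.1, it is equivalent to the existence of a decomposition
$$(w,0,-1)=(u,v,-1)+(w-u,-v,0)$$
whose terms lie in $N(\bar z;\Omega)$ and $N(\bar z;\Theta)$, respectively. These two memberships mean that $(u,v)\in\partial\varphi(\bar x,\bar y)$ and $w-u\in D^*F(\bar x,\bar y)(v)$. $\square$

## 4. The Convexified Coderivative Sum Rule in Reflexive Spaces

In this section all spaces are reflexive, so weak and weak\* convergence in their duals coincide. The next lemma passes directly from limiting normals of a set to Clarke tangents of a linear section of that set.

**Lemma 4.1.** *Let $\Omega\subseteq E$ be closed, let $A\colon E\to X$ be bounded and linear, and let $\bar z\in D:=\Omega\cap\ker A$. Suppose there is $\kappa>0$ such that*
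$$\|p\|\le\kappa\|n+A^*p\|\quad\text{for all }p\in X^*\tag{4.1}$$
*whenever $n\in\widehat N(z;\Omega)$ and $z\in\Omega$ is sufficiently close to $\bar z$. If $Ah=0$ and $\langle n,h\rangle\le0$ for all $n\in N(\bar z;\Omega)$, then $h\in T(\bar z;D)$.*

**Proof.** Renorming changes only the value of $\kappa$, so we give $E$ and $X$ the norms from (F4). Then $\|\cdot\|^2$ is Fréchet differentiable everywhere, and its derivative at $u$ has norm $2\|u\|$.

Suppose that $h\notin T(\bar z;D)$. Then there are $\varepsilon>0$, $z_k\to\bar z$ in $D$, and $t_k\to0^+$ such that
$$z_k+t_ku\notin D\quad\text{whenever }\|u-h\|\le2\varepsilon.\tag{4.2}$$
On the closed set $Q_k:=\{(u,s)\in E\times\mathbb R\mid z_k+t_ku\in\Omega,\ s\ge0\}$, consider
$$\psi_k(u,s):=\sqrt{k^2\|Au\|^2+s^2}+\varepsilon^{-2}\|u-(1-s)h\|^2.$$
By (F4), some $\psi_k+g_k$ with $|g_k|\le1/k$ and $\|\nabla g_k\|\le1/k$ has a minimizer $(u_k,s_k)$ on $Q_k$. Since $(0,1)\in Q_k$ and $\psi_k(0,1)=1$, we have $\psi_k(u_k,s_k)\le3$. Therefore
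$$0\le s_k\le3,\qquad\|u_k-(1-s_k)h\|\le2\varepsilon.\tag{4.3}$$
In particular $\{u_k\}$ is bounded, so $z_k+t_ku_k\to\bar z$.

The square root does not vanish at $(u_k,s_k)$. Indeed, if $Au_k=0$ and $s_k=0$, then $z_k+t_ku_k\in D$ and $\|u_k-h\|\le2\varepsilon$, contrary to (4.2). Thus $\psi_k$ is Fréchet differentiable at this point. Let $(p_k,\lambda_k)$ be the derivative of $(x,s)\mapsto\sqrt{\|x\|^2+s^2}$ at $(kAu_k,s_k)$, and let $q_k$ be the derivative of $\varepsilon^{-2}\|\cdot\|^2$ at $u_k-(1-s_k)h$. Then
$$\|p_k\|^2+\lambda_k^2=1,\qquad\lambda_k=\frac{s_k}{\sqrt{k^2\|Au_k\|^2+s_k^2}}\ge0,\qquad\|q_k\|\le\frac4\varepsilon.$$

Minimality in the variable $u$ gives
$$n_k:=-kA^*p_k-q_k-\nabla_ug_k(u_k,s_k)\in\widehat N(z_k+t_ku_k;\Omega).$$
For large $k$, applying (4.1) to $n_k$ and $kp_k$ yields $k\|p_k\|\le\kappa(4/\varepsilon+1)$. Hence $\{n_k\}$ is bounded and $\lambda_k\to1$.

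In particular $s_k>0$ for large $k$, so minimality in the variable $s$ gives
$$\lambda_k+\langle q_k,h\rangle+\nabla_sg_k(u_k,s_k)=0.$$
Since $Ah=0$, it follows that
$$\langle n_k,h\rangle=-\langle q_k,h\rangle+o(1)=\lambda_k+o(1)\to1.$$
A weak subsequential limit $n$ of $\{n_k\}$ belongs to $N(\bar z;\Omega)$ and satisfies $\langle n,h\rangle=1$. This contradicts the assumption on $h$. $\square$

For $F_1,F_2\colon X\rightrightarrows Y$, define
$$S(x,y):=\{(y_1,y_2)\in F_1(x)\times F_2(x)\mid y_1+y_2=y\}.$$
As in [15], $S$ is *inner semicontinuous* at $(\bar x,\bar y,\bar y_1,\bar y_2)$ if, whenever $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}(F_1+F_2)$, one can choose elements of $S(x_k,y_k)$ that converge to $(\bar y_1,\bar y_2)$ along a subsequence.

**Theorem 4.2** ([15, Theorem 4.3]). *Let $X,Y$ be reflexive, let $F_1,F_2\colon X\rightrightarrows Y$ have closed graphs, and let $(\bar y_1,\bar y_2)\in S(\bar x,\bar y)$. Suppose that $S$ is inner semicontinuous at $(\bar x,\bar y,\bar y_1,\bar y_2)$, that $F_i$ is PSCNC at $(\bar x,\bar y_i)$ for at least one $i$, and that*
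$$D_C^*F_1(\bar x,\bar y_1)(0)\cap\big(-D_C^*F_2(\bar x,\bar y_2)(0)\big)=\{0\}.\tag{4.4}$$
*Then, for every $y^*\in Y^*$,*
$$D_C^*(F_1+F_2)(\bar x,\bar y)(y^*)\subseteq D_C^*F_1(\bar x,\bar y_1)(y^*)+D_C^*F_2(\bar x,\bar y_2)(y^*).$$

**Proof.** By symmetry, assume that $F_1$ is PSCNC. In $E:=(X\times Y)^2$, put
$$\Omega:=\operatorname{gph}F_1\times\operatorname{gph}F_2,\qquad\bar z:=(\bar x,\bar y_1,\bar x,\bar y_2),\qquad A(x_1,y_1,x_2,y_2):=x_1-x_2.$$
Then $A^*p=(p,0,-p,0)$. Write $D:=\Omega\cap\ker A$ and
$$K:=\operatorname{co}N(\bar z;\Omega),\qquad M:=N_C((\bar x,\bar y_1);\operatorname{gph}F_1)\times N_C((\bar x,\bar y_2);\operatorname{gph}F_2).$$
The two components of a Fréchet normal to $\Omega$ are Fréchet normals to the two graphs, and so the same holds for limiting normals. The set $M$ is convex and weakly closed, and Proposition 2.1 gives $K\subseteq M$.

*Step 1. There is $\kappa>0$ such that (4.1) holds for all $n\in K$, and also for all $n\in\widehat N(z;\Omega)$ with $z\in\Omega$ and $\|z-\bar z\|\le1/\kappa$.*

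If this fails for every $\kappa=k$, then after scaling we obtain
$$\|p_k\|=1,\qquad\|n_k+A^*p_k\|<1/k,\qquad z_k\to\bar z\text{ in }\Omega,$$
where either $n_k\in\widehat N(z_k;\Omega)$, or $n_k\in K$ and $z_k=\bar z$. Pass to a subsequence along which the same alternative holds and $p_k\xrightarrow{w}p$. In both cases the weak limit $(-p,0,p,0)$ of $n_k$ belongs to $M$. By (4.4), $p=0$.

Let $z_{1k}\in X\times Y$ and $(x_k^*,y_k^*)\in X^*\times Y^*$ be the first components of $z_k$ and $n_k$. In both cases,
$$(x_k^*,y_k^*)\in\operatorname{co}N(z_{1k};\operatorname{gph}F_1),\qquad\|x_k^*+p_k\|\to0,\qquad\|y_k^*\|\to0.$$
Thus $x_k^*\xrightarrow{w}0$ while $\|x_k^*\|\to1$, contrary to the PSCNC property.

*Step 2. Let $G:=\operatorname{gph}(F_1+F_2)$ and $L(x_1,y_1,x_2,y_2):=(x_1,y_1+y_2)$. Then $L$ maps $T(\bar z;D)$ into $T((\bar x,\bar y);G)$.*

Let $h\in T(\bar z;D)$, let $w_k\to(\bar x,\bar y)$ in $G$, and let $t_k\to0^+$. By inner semicontinuity, every subsequence has a further subsequence along which $w_k=Lz_k$ with $z_k\to\bar z$ in $D$. Since $L(D)=G$, along this further subsequence
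$$\operatorname{dist}(w_k+t_kLh;G)\le\|L\|\operatorname{dist}(z_k+t_kh;D)=o(t_k).$$
Hence the left side is $o(t_k)$ along the whole sequence.

*Step 3. The decomposition.*

Take $x^*\in D_C^*(F_1+F_2)(\bar x,\bar y)(y^*)$ and put
$$\ell:=L^*(x^*,-y^*)=(x^*,-y^*,0,-y^*).$$
Suppose that every element of the convex cone $K+A^*X^*$ is nonpositive at a vector $h\in E$. Then $Ah=0$, and $\langle n,h\rangle\le0$ for all $n\in N(\bar z;\Omega)$. Step 1 and Lemma 4.1 give $h\in T(\bar z;D)$, so Step 2 gives
$$\langle\ell,h\rangle=\langle(x^*,-y^*),Lh\rangle\le0.$$
By the separation theorem and reflexivity, $\ell$ therefore lies in the norm closure of $K+A^*X^*$.

Choose $n_k\in K$ and $p_k\in X^*$ with $n_k+A^*p_k\to\ell$. By Step 1 the sequence $\{p_k\}$ is bounded, so $p_k\xrightarrow{w}p$ along a subsequence. Then
$$n_k\xrightarrow{w}\ell-A^*p=(x^*-p,-y^*,p,-y^*),$$
and this limit belongs to $M$. That is, $x^*-p\in D_C^*F_1(\bar x,\bar y_1)(y^*)$ and $p\in D_C^*F_2(\bar x,\bar y_2)(y^*)$. $\square$

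**Remark 4.3.** The formula $N_C(\bar z;\Omega)=\operatorname{cl}\operatorname{co}N(\bar z;\Omega)$ for closed subsets of reflexive spaces is an input to the proof in [15]. Here it is a by-product: take $X=\{0\}$ in Lemma 4.1, pass to polars, and use Proposition 2.1.
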